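# Online Convex Programming with a Single Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich proved that projected gradient descent with learning rates $t^{-1/2}$ has regret at most $D^2\sqrt T/2+(\sqrt T-1/2)G^2$, where $D$ is the diameter of the feasible set and $G$ bounds the gradients. The usual proof rests on the obtuse-angle property of projections, and it accounts separately for the changing learning rate and for the accumulated gradient errors. We give a simpler, self-contained proof of the same bound, with the same constants. One identity handles the projection. A potential that never falls below $G^2$ absorbs each error as it occurs, and the theorem follows by one induction, with no series to rearrange or estimate.

**Keywords:** online algorithms, gradient descent, potential functions

## 1 Introduction

A baker decides each night how to fill her ovens, and learns only the next day what each kind of loaf will fetch. Suppose that she keeps adjusting her plan in the direction that would have helped the day before, by smaller and smaller amounts. The main theorem of Zinkevich [11] says that in the long run she does as well as any fixed plan chosen in hindsight.

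The standard proof is already short. It follows the squared distance from the current plan to the fixed one, and so does ours. We simplify it in three ways. First, we obtain the necessary fact about projection by testing one explicit point, without an optimality condition or a separating hyperplane. Second, we need no summation by parts. Third, the sum of the learning rates never appears. The last two savings both come from the choice of potential.

The whole proof is in Section 2.1. Section 2.2 applies the same argument to adaptive learning rates. Section 3 compares it with existing proofs, and Section 4 credits the ideas it builds on.

## 2 Online Convex Programming

The setting is that of [11], and all norms are Euclidean.

**Definition 1** *An **online convex programming problem** is given by a convex set $F\subseteq\mathbb R^n$ and convex costs $c^1,c^2,\ldots:F\to\mathbb R$. In round $t$, an algorithm commits to a point $x^t\in F$ and is then shown $c^t$.*

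We assume the following.

1. $F$ is nonempty, closed and bounded. Its diameter is $D$.
2. Each $c^t$ is differentiable.
3. $G=\sup_{t,\,x\in F}\|\nabla c^t(x)\|$ is finite.

In [11], $D$ and $G$ are written $\|F\|$ and $\|\nabla c\|$. Let $P(y)$ be the point of $F$ nearest to $y$.

**Algorithm 1 (Greedy Projection [11])** *Start at any $x^1\in F$. Given learning rates $\eta_t>0$, set*

$$g^t=\nabla c^t(x^t),\qquad x^{t+1}=P(x^t-\eta_tg^t).$$

Convexity of the costs enters only through the gradient inequality:[^1]

$$c^t(x^t)-c^t(u)\le g^t\cdot(x^t-u)\qquad\text{for all }u\in F. \tag{1}$$

[^1]: Divide $c^t(x^t+s(u-x^t))-c^t(x^t)\le s\,(c^t(u)-c^t(x^t))$ by $s$ and let $s\downarrow0$. As in [11], any subgradients of norm at most $G$ may replace the gradients.

### 2.1 Bounding the Regret of the Algorithm

**Definition 2** *The **regret** after $T\ge1$ rounds is*

$$R(T)=\sup_{u\in F}\ \sum_{t=1}^T\big(c^t(x^t)-c^t(u)\big).$$

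**Theorem 1 (Zinkevich)** *With $\eta_t=t^{-1/2}$, Greedy Projection satisfies*

$$R(T)\le\frac{D^2\sqrt T}{2}+\Big(\sqrt T-\frac12\Big)G^2$$

*for every $T\ge 1$. In particular, $\limsup_{T\to\infty}R(T)/T\le0$.*

Picture a hill with its summit above the comparison point $u$. To accumulate regret quickly the algorithm has to climb, and it cannot climb past the summit. We place the hill high enough that the error made in round $t$ is at most a fraction $1/(2t)$ of the current altitude.

**Proof:** Fix $u\in F$ and translate so that $u=0$. Let $r_t=c^t(x^t)-c^t(0)$, so that $r_t\le g^t\cdot x^t$ by (1). Define

$$\phi(x)=G^2+\frac{D^2-\|x\|^2}{2},\qquad\text{so that}\quad G^2\le\phi\le G^2+\frac{D^2}{2}\quad\text{on }F.$$

Projection never lowers $\phi$. Indeed, suppose that $p=P(y)$ had $\|p\|>\|y\|$, and put $\lambda=\|y\|^2/\|p\|^2<1$. Then $\lambda p$, which lies in $F$ by convexity, would be nearer to $y$ than $p$ is:

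$$\|y-\lambda p\|^2=\lambda\|p\|^2-2\lambda\,y\cdot p+\lambda\|y\|^2=\lambda\|y-p\|^2. \tag{2}$$

Hence, using $\|g^t\|^2\le G^2\le\phi(x^t)$,

$$\phi(x^{t+1})\ \ge\ \phi\Big(x^t-\frac{g^t}{\sqrt t}\Big)\ =\ \phi(x^t)-\frac{\|g^t\|^2}{2t}+\frac{g^t\cdot x^t}{\sqrt t}\ \ge\ \Big(1-\frac1{2t}\Big)\phi(x^t)+\frac{r_t}{\sqrt t}. \tag{3}$$

It follows by induction that

$$\sqrt t\,\phi(x^{t+1})\ \ge\ \frac{G^2}{2}+r_1+\dots+r_t. \tag{4}$$

For $t=1$, this is (3) with $\phi(x^1)\ge G^2$. For $t>1$, since $(1-\frac1{2t})^2\ge1-\frac1t$, multiplying (3) by $\sqrt t$ gives $\sqrt t\,\phi(x^{t+1})\ge\sqrt{t-1}\,\phi(x^t)+r_t$, which is the inductive step.

At $t=T$, the left side of (4) is at most $\sqrt T\,(G^2+D^2/2)$. As $u$ was arbitrary, this is the stated bound. ∎

### 2.2 Adaptive Learning Rates

The argument is not tied to the schedule $t^{-1/2}$. It also gives the following known bound [7, Section 4.2], whose usual proof needs a separate estimate of $\sum_t\|g^t\|^2/\sqrt{V_t}$.

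**Theorem 2** *Let $\alpha>0$ and $V_t=\sum_{s\le t}\|g^s\|^2$. If $\eta_t=\alpha/\sqrt{V_t}$ whenever $V_t>0$, then Greedy Projection satisfies*

$$R(T)\le\Big(\frac{D^2}{2\alpha}+\alpha\Big)\sqrt{V_T}.$$

See Appendix A for the proof.

## 3 Comparing with Old Proofs

Simplicity is partly a matter of judgement, so this section records exactly which steps have been removed. The simplest earlier proof known to us is the streamlined form of Zinkevich's argument found in the standard texts [5, 7]. With $u=0$ and $d_t=\|x^t\|^2$, it has four parts.

**(a)** Prove the obtuse-angle property $(y-P(y))\cdot(u-P(y))\le0$, by perturbing $P(y)$ or by a separating hyperplane. Then expand a square to deduce $\|P(y)\|\le\|y\|$.

**(b)** Expand a square and use (1) to get

$$2r_t\le\sqrt t\,(d_t-d_{t+1})+G^2/\sqrt t.$$

**(c)** Sum by parts, bound each distance, and telescope:

$$\begin{aligned}\sum_{t=1}^T\sqrt t\,(d_t-d_{t+1})&=\sum_{t=1}^T(\sqrt t-\sqrt{t-1})\,d_t-\sqrt T\,d_{T+1}\\&\le D^2\sum_{t=1}^T(\sqrt t-\sqrt{t-1})=D^2\sqrt T.\end{aligned}$$

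**(d)** Prove $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$, by an integral or by a second telescoping sum.

Our proof keeps the computation in (b). It replaces both stages of (a) by the identity (2), and it replaces (c) and (d) together by the induction (4). The two changes are independent, so the second is still a saving for a reader who takes the projection inequality for granted.

Restating the old proof with its natural potential $\Phi_t=\sqrt{t-1}\,d_t/2$, in the manner of [4], does not achieve this. That restatement gives

$$r_t+\Phi_{t+1}-\Phi_t\le\frac{D^2}{2}\big(\sqrt t-\sqrt{t-1}\big)+\frac{G^2}{2\sqrt t},$$

and both terms on the right must still be summed. The corresponding inequality in our proof is

$$r_t\le\sqrt t\,\phi(x^{t+1})-\sqrt{t-1}\,\phi(x^t),$$

which has no error terms. The diameter bound and the gradient bound act together, through the one inequality $\|g^t\|^2\le\phi(x^t)$.

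Since $\phi$ is an affine function of the squared distance, the underlying reason for low regret is still the one found in [11]. What is simpler is the argument needed to establish it.

## 4 Related Work

The algorithm, Theorem 1, and the expansion of the squared distance in (3) are from Zinkevich [11], who credits Adam Kalai with improving the proof. The pattern (a)–(d) remains in current use. Meunier and Hendrickx [6, Lemma 3.3 and Corollary 4.5] follow it for rates proportional to $t^{-1/2}$. Ou and Wang [8, Appendix E.2] use summation by parts and the telescoping form of (d) for adaptive rates.

The closest work in method is that of Bansal and Gupta [4]. They give a potential-function proof for a fixed learning rate, remark that it carries over to decreasing rates, and treat projection through the obtuse-angle property. Weibel, Gaillard, Koolen and Taylor [10] give potential-based proofs for follow-the-regularized-leader and online Frank–Wolfe.

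Our ingredients also have precedents. Auer, Cesa-Bianchi and Gentile [2] use $\sqrt{1-z}\le1-z/2$ to bound sums like the one in (d), whereas we apply it directly to the potential. Rodomanov et al. [9] choose step sizes by balancing each round's error against the growth of the inverse step size, an idea related to our absorption of the error. Identity (2) is classical: $\lambda p$ is the inverse of $p$ in the sphere through $y$ centered at the origin. The identity expresses the similar triangles of inversive geometry [1, Lemma 2], and is a form of the symmetry lemma of potential theory [3, Chapter 1].

We have not seen the potential $\phi$, or this use of inversion, in earlier proofs of the theorem, although observations this elementary may exist as folklore.

## 5 Conclusions and Future Work

Zinkevich's bound, including its lower-order term, follows from one identity for the projection, one expansion for the gradient step, and one induction. The same steps give the adaptive bound.

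Identity (2) depends on the inner product. We leave open whether an equally explicit test point exists for the Bregman projections used in mirror descent.

## A Proof of the Adaptive Bound

**Proof (of Theorem 2):** Take $u=0$ and $r_t$ as before, and now let $\phi(x)=\alpha^2+(D^2-\|x\|^2)/2$. Then $\phi\ge\alpha^2$ on $F$, and by (2) projection never lowers $\phi$. If $V_t>0$, the computation in (3) gives

$$\phi(x^{t+1})\ge\Big(1-\frac{\|g^t\|^2}{2V_t}\Big)\phi(x^t)+\frac{\alpha r_t}{\sqrt{V_t}}.$$

The factor in parentheses is positive, and its square is at least $1-\|g^t\|^2/V_t=V_{t-1}/V_t$. Hence

$$\sqrt{V_t}\,\phi(x^{t+1})\ge\sqrt{V_{t-1}}\,\phi(x^t)+\alpha r_t.$$

This also holds when $V_t=0$, because then $g^t=0$ and $r_t\le0$ by (1). Induction from $V_0=0$ yields

$$\alpha(r_1+\dots+r_T)\le\sqrt{V_T}\,\phi(x^{T+1})\le\sqrt{V_T}\,\Big(\alpha^2+\frac{D^2}{2}\Big).$$

Divide by $\alpha$ and take the supremum over $u$. ∎
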